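# Persistence under independent data: the longest edge determines the accuracy of marginal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal models use one convex program to estimate the expected optimal value of a zero-one problem with a random objective, and the persistency of its variables. Experiments suggest that these estimates are close to the true values under independent data. We determine, for every feasible region, how far this holds in the worst case over the data. The answer is governed by the largest number $k$ of variables that change along an edge of the convex hull. For independent coefficients with finite means, the expected optimal value lies between the marginal bound and the same bound with all deviations from the mean divided by $k$. For independent normal coefficients the divisor is $\sqrt k$. Both divisors are best possible for every feasible region, and the normal result extends to an exact criterion for any covariance matrix. For independent coefficients with known continuous distributions, the worst $\ell_1$ error of the predicted persistency vector $x^*$, relative to $\sum_i x_i^*(1-x_i^*)$, lies between $k-1$ and $2(k-1)$. In the same setting, the predicted and true persistencies of a spanning tree problem share at least a fraction $1-1/e$ of their mass, which is tight. In a project network they can be almost disjoint.

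**Key words.** Persistence · Discrete optimization · Marginal models · Price of correlations

## 1. Introduction

Consider the discrete optimization problem
$$Z(c)=\max\{c'x : x\in\mathcal X\subseteq\{0,1\}^n\},\tag{1}$$
where $c=\mu+\xi$ is random with mean $\mu$. When the optimal solution $x(c)$ is almost surely unique, the *persistency* of variable $i$ is $p_i=\Pr(x_i(c)=1)$. Exact computation with independent coefficients is difficult. Already for project networks, evaluating $E\,Z(c)$ is #P-hard [14].

Bertsimas, Natarajan and Teo [5] proposed to retain only marginal information, and to estimate $p$ from the joint distribution that maximizes the expected optimal value. They prescribe ranges and moments. The version that prescribes whole marginal distributions [9, 16, 17] is
$$Z^*(\mu,\xi)=\sup\{E\,Z(\mu+\eta):\ \eta_i\text{ has the distribution of }\xi_i\text{ for each }i\}.\tag{2}$$
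Both versions are convex programs over the convex hull $P$ of $\mathcal X$. The optimal solution $x^*$ is the predicted persistency vector.

The maximizing distribution is typically far from independent. The experiments in [5] nevertheless found the predictions close to simulations with independent coefficients, and no guarantee was given. The first three columns of Table 1 show such a comparison for a small project with independent normal durations. The last column is a lower bound obtained in this paper from a convex program of the same form (see Sect. 5).

**Table 1.** The eight-activity project of [5]. The first and third columns are reported there.

| | Marginal moments | Normal marginals | Simulation | Theorem 3 |
|---|---|---|---|---|
| Expected duration | 26.30 | 24.41 | 22.98 | 22.53 |
| Persistency of activities 1, 2 | 0.345 | 0.364 | 0.285 | 0.303 |

We ask for which problems a marginal model can be trusted, and how far. The answer depends on the following quantity.

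**Definition 1.** *An* **exchange** *is a vector $d=u-v$, where $u$ and $v$ are adjacent vertices of $P$. The* **exchange number** *$k$ is the largest number of nonzero entries in an exchange.*

Our first result is that independent coefficients with finite means always satisfy
$$Z^*(\mu,\xi/k)\ \le\ E\,Z(\mu+\xi)\ \le\ Z^*(\mu,\xi),\tag{3}$$
and that no feasible region admits a smaller divisor than its own $k$. For spanning trees $k=2$, whatever the size of the graph.

The closest earlier results concern the *correlation gap*, the ratio of the worst-case to the independent expectation [2]. For nonnegative weights on a matroid it is at most $e/(e-1)$ [7, 22], with refinements in [15]. It has also been studied for matchings [13], for other packing constraints through contention resolution [8], and under restricted independence [19]. These results compare total values of nonnegative objectives. They say little when the standard deviations are small relative to the means, and they do not compare persistencies. Inequality (3) leaves the means untouched and needs no assumption on signs or on $\mathcal X$. For matroids it complements the factor $e/(e-1)$ and does not replace it. Another line of work adds cross moments to the model, at the price of a completely positive program [18]. Short polytope edges also appear in the theory of sector-stable polynomials [3].

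**Structure and contributions of the paper:**

1. In Sect. 2, we review the convex formulations of the marginal models.
2. In Sect. 3, we prove (3) and characterize all coordinatewise scalings for which it holds. For continuous marginal distributions, we determine the worst relative persistency error of (2) within a factor of two.
3. In Sect. 4, we give an exact criterion for normal coefficients with any covariance matrix. We then treat the moment model of [5] with means, variances and unrestricted ranges. We also extend an entropy inequality for matroids [4] to all zero-one polytopes.
4. In Sects. 5 and 6, we return to the two applications of [5]. The predicted persistencies can fail completely for projects. For spanning trees they satisfy sharp guarantees.

## 2. Review: Marginal Models and Zero-One Polytopes

Variables that are constant on $\mathcal X$ can be deleted, so we assume there are none. The relative interior $\operatorname{ri}P$ then lies in $(0,1)^n$. We also assume $k\ge2$, which excludes only the full cube. We write $S(d)$ for the support of $d$, $\circ$ for the coordinatewise product, and
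$$\Delta(x)=\sum_i x_i(1-x_i).$$

All coefficients are integrable. Let $Q_i$ be the quantile function of $\xi_i$, and put
$$\phi_i(y)=\int_{1-y}^1Q_i(s)\,ds .$$
This is the largest value of $E(\xi_iY)$ over zero-one random variables $Y$ with mean $y$. It is continuous, concave and nonnegative, and it vanishes at $0$ and $1$. The next proposition is known [5, 9, 16, 17].

**Proposition 1.** *The marginal bound is*
$$Z^*(\mu,\xi)=\max_{x\in P}\Big\{\mu'x+\sum_i\phi_i(x_i)\Big\}.\tag{4}$$
*If the marginal distributions are continuous, the maximizer $x^*$ is unique. It is characterized among points of $P$ by the existence of $t\in\mathbb R^n$ with*
$$t'x^*=Z(t),\qquad \Pr(c_i>t_i)=x_i^*\quad\text{for all }i.\tag{5}$$

*Proof.* For any joint distribution, the mean $x$ of an optimal solution lies in $P$, and the expected value is at most $\mu'x+\sum_i\phi_i(x_i)$. Conversely, given $x\in P$, draw a vertex $V$ with mean $x$. Draw $\eta_i$ from the upper $x_i$ fraction of its distribution if $V_i=1$, and from the remainder otherwise. This has the correct marginals and $E(\eta_iV_i)=\phi_i(x_i)$.

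For a continuous distribution, $\phi_i$ is strictly concave. Moreover, $t_i$ is a supergradient of $y\mapsto\mu_iy+\phi_i(y)$ at $y$ exactly when $\Pr(c_i>t_i)=y$. Since $\operatorname{ri}P\subseteq(0,1)^n$, the subdifferential sum rule [20, Theorem 23.8] gives (5). □

Two special forms will be used. Let $I(y)$ be the standard normal density evaluated at its $y$-quantile, with $I(0)=I(1)=0$. For normal marginals with standard deviations $s_i$, (4) becomes
$$Z^{\rm nor}(\mu,s)=\max_{x\in P}\Big\{\mu'x+\sum_i s_iI(x_i)\Big\}.\tag{6}$$
If only the standard deviation $\sigma_i$ is prescribed, then $\phi_i(y)\le\sigma_i\sqrt{y(1-y)}$ by Cauchy–Schwarz. A two-point distribution attains equality at any given $y$. The model of [5] with two moments and unrestricted ranges is therefore
$$Z^{\rm mv}(\mu,\sigma)=\max_{x\in P}\Big\{\mu'x+\sum_i\sigma_i\sqrt{x_i(1-x_i)}\Big\}.\tag{7}$$

Our tightness proofs for general $\mathcal X$ confine the problem to one edge.

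**Proposition 2.** *Given an exchange $d=u-v$, a number $\tau$ and $M>0$, there is a vector $\mu$ with $\mu'd=-\tau$ and $\mu'(x-v)\le-M$ for all $x\in\mathcal X\setminus\{u,v\}$. For every $\eta\in\mathbb R^n$ it satisfies*
$$0\le Z(\mu+\eta)-(\mu+\eta)'v-(d'\eta-\tau)^+\le(\|\eta\|_1-M)^+.\tag{8}$$

*Proof.* Add to $-\tau d/\|d\|_1$ a large multiple of a vector whose optimal face is $[u,v]$. Relative to $v$, the solution $u$ gains $d'\eta-\tau$, and every other solution gains at most $\|\eta\|_1-M$. □

## 3. Independent Coefficients: Formulation and Analysis

### 3.1. The expected optimal value

We allow a different scaling for each coefficient.

**Theorem 1.** *For $\alpha\in\mathbb R^n_+$, the following are equivalent.*

(i) *$\sum_{i\in S(d)}\alpha_i\le1$ for every exchange $d$.*

(ii) *$Z^*(\mu,\alpha\circ\xi)\le E\,Z(\mu+\xi)$ for every $\mu$ and all independent, integrable, centered $\xi_1,\dots,\xi_n$.*

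*In particular, (3) holds, and its divisor $k$ is best possible for every $\mathcal X$.*

We prove (ii) by rounding a point of $P$ while inspecting the coefficients one at a time. Rounding along edges is familiar from pipage rounding [1, 7], and inspection in order of value from sequential pricing [22]. Here we need one step to make a *prescribed* variable integral, in whichever direction its coefficient suggests.

**Lemma 1.** *Let $y\in P$ and $0<y_j<1$. There is a convex combination $h$ of exchanges such that $h_j=1$ and*
$$y+\lambda h\in P\qquad\text{for all }\lambda\in[-y_j,\,1-y_j].$$

*Proof.* A vertex of the section $P\cap\{x:x_j=y_j\}$ lies on a face of $P$ of dimension at most one. Since $y_j$ is fractional, that vertex has the form $v+y_j(u-v)$, where $[u,v]$ is an edge with $u_j=1$ and $v_j=0$. Write $y$ as a convex combination of these vertices. Let $\bar u,\bar v\in P$ be the same combinations of the endpoints, and put $h=\bar u-\bar v$. Then $y-y_jh=\bar v$ and $y+(1-y_j)h=\bar u$. □

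Note that $h_i=0$ whenever $y_i\in\{0,1\}$. Under (i), we also have $\sum_i\alpha_i|h_i|\le1$.

Write $\xi_i=Q_i(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$.

**Algorithm R$(x)$:**

1. Set $y=x$.
2. While $y$ has a fractional coordinate:
   - (a) Among the fractional coordinates, choose $j$ to maximize $w_j=\phi_j(y_j)/(y_j(1-y_j))$.
   - (b) Take $h$ from Lemma 1.
   - (c) Inspect $U_j$. Set $B=1$ if $U_j>1-y_j$, and $B=0$ otherwise.
   - (d) Replace $y$ by $y+(B-y_j)h$.
3. Return $V=y$.

The choices in (a) and (b) are made by a fixed deterministic rule.

**Lemma 2.** *Under (i), for every $x\in P$ the output $V$ lies in $\mathcal X$ and satisfies*
$$E\,V=x,\qquad E(\xi'V)\ge\sum_i\alpha_i\phi_i(x_i).$$

*Proof.* Step (d) sets $y_j=B$ and preserves all integral coordinates. Hence the algorithm reaches a point of $\mathcal X$ in at most $n$ steps, and inspects no coefficient twice. Given the past, $U_j$ is uniform and $B$ has mean $y_j$. Thus $y$ is a martingale and $E\,V=x$.

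Given the past, the inspected coordinate contributes $E(\xi_jB)=\phi_j(y_j)$ to $E(\xi'V)$. The event that $i$ is never inspected and $V_i=1$ depends only on $(U_l)_{l\ne i}$, so uninspected coordinates contribute zero. Therefore
$$E(\xi'V)=E\sum_{\text{steps}}\phi_j(y_j).\tag{9}$$

We compare this gain with the decrease of $\Psi(y)=\sum_i\alpha_i\phi_i(y_i)$. For fractional $y_i$ and any $z\in[0,1]$, concavity gives
$$\phi_i(z)\ge\phi_i(y_i)\Big(1-\frac{(z-y_i)^+}{1-y_i}-\frac{(y_i-z)^+}{y_i}\Big).$$
The positive and negative parts of the increment $(B-y_j)h_i$ both have mean $|h_i|y_j(1-y_j)$. The expected decrease of $\Psi$ in one step is thus at most
$$\sum_{i:\,0<y_i<1}\alpha_iw_i|h_i|\,y_j(1-y_j)\ \le\ w_j\,y_j(1-y_j)=\phi_j(y_j).$$
Since $\Psi(V)=0$, summing over the steps and using (9) proves the claim. □

*Proof of Theorem 1.* Assume (i). For every $x\in P$, Lemma 2 gives
$$E\,Z(\mu+\xi)\ge E\big((\mu+\xi)'V\big)\ge\mu'x+\sum_i\alpha_i\phi_i(x_i).$$
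Maximizing over $x$ gives (ii).

Assume (ii). Fix an exchange $d$, and put $m=\|d\|_1$ and $A=\sum_{i\in S(d)}\alpha_i$. Let $\xi_i=d_i(R_i-\delta)$, where the $R_i$ are independent Bernoulli variables with mean $\delta$. One coupling allowed in (2) makes all the $R_i$ equal. Apply (8) with $\tau=1$ and $M$ so large that its right side vanishes. With $N=\sum_{i\in S(d)}R_i$, we obtain
$$\delta\big(A(1-\delta)-1\big)\le E(N-m\delta-1)^+\le\binom m2\delta^2 .$$
Dividing by $\delta$ and letting $\delta\to0$ gives $A\le1$. □

*Remarks.*

(a) The proof uses only the feasibility of $h$, the equation $h_j=1$, and the inequality $\sum_i\alpha_i|h_i|\le1$. Each step therefore needs one linear program over $P$. Algorithm R$(x^*)$ is a sequential decision rule whose selection probabilities under independence are exactly the predicted persistencies.

(b) A variable with a deterministic coefficient may be given $\alpha_i=0$. Only the random coefficients in an exchange need to be counted.

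(c) We may take the supremum in (3) over all marginals with prescribed ranges and moments, including the mean. The same divisor then compares the general model of [5] with that model restricted to independent coefficients.

### 3.2. The persistency vector

**Theorem 2.** *Let the coefficients be independent and integrable, with continuous distributions. Let $p$ be their persistency vector and $x^*$ the maximizer in (4). Then*
$$\|p-x^*\|_1\le\frac{2(k-1)^2}{k}\,\Delta(x^*).\tag{10}$$
*For every $\mathcal X$ there are such distributions for which $\|p-x^*\|_1/\Delta(x^*)$ is arbitrarily close to $k-1$. In particular, (10) is sharp when $k=2$.*

The thresholds in (5) suggest selecting variable $i$ when $c_i>t_i$. This selection may be infeasible. The next lemma shows that the true optimum is close to it whenever some solution that is optimal for $t$ is close to it.

**Lemma 3.** *Let $t,c\in\mathbb R^n$, and let $R_i=1$ if $c_i>t_i$ and $R_i=0$ otherwise. If $v\in\mathcal X$ is optimal for $t$, then some $x\in\mathcal X$ that is optimal for $c$ satisfies*
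$$\|x-R\|_1\le(k-1)\|v-R\|_1 .$$

*Proof.* Change $t$ into $c$ one coordinate at a time, maintaining an optimal vertex $z$. Start with $z=v$ and with the coordinates for which $v_i=R_i$. These changes keep $v$ optimal.

Let $j$ be one of the remaining $\|v-R\|_1$ coordinates. Suppose $R_j=1$, so that its coefficient increases. The case $R_j=0$ is symmetric. If $z$ stays optimal, keep it. Otherwise $z_j=0$, and we stop at the last value of the coefficient for which $z$ is optimal. The optimal face then contains $z$ and a vertex whose $j$th coordinate is one. Since $z$ does not maximize that coordinate on the face, it has a neighbor $\hat z$ in the face with $\hat z_j=1$. This neighbor stays optimal during the rest of the increase.

Passing to $\hat z$ corrects coordinate $j$ and changes at most $k-1$ others. So each of the $\|v-R\|_1$ steps increases the distance to $R$ by at most $k-2$. □

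*Proof of Theorem 2.* By independence and continuity, $x(c)$ is almost surely unique. Take $t$ from (5), and let $\mathcal X_t$ be the set of solutions that are optimal for $t$. The indicators $R_i$ are independent, and $E\,R=x^*$. Lemma 3 gives
$$\|p-x^*\|_1\le E\|x(c)-R\|_1\le(k-1)\,E\min_{v\in\mathcal X_t}\|v-R\|_1 .\tag{11}$$

Run Algorithm R$(x^*)$ with $\alpha_i=1/k$ and with $R_i-x_i^*$ in place of $\xi_i$. For these variables $\phi_i(x_i^*)=x_i^*(1-x_i^*)$. Since $E\,V=x^*$ and $t'x^*=Z(t)$, the output lies in $\mathcal X_t$ almost surely. By Lemma 2,
$$E\|V-R\|_1=2\Delta(x^*)-2E\big((R-x^*)'V\big)\le2(1-1/k)\Delta(x^*).$$
Together with (11), this proves (10).

For the lower bound, take an exchange $d=u-v$ with $\|d\|_1=k$. Let $\nu$ be the vector given by Proposition 2 for $\tau=0$ and $M>n(k+1)$. For $i\in S(d)$, put $c_i=\nu_i+d_i\zeta_i$, where $\zeta_i$ is uniform on $[k,k+1]$ with probability $\delta$ and uniform on $[-1,0]$ otherwise. Let each other $c_i$ be uniform on $[\nu_i-1,\nu_i+1]$.

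Only $u$ and $v$ can be optimal, and $u$ is optimal exactly when some $\zeta_i\ge k$. Hence $p=v+(1-(1-\delta)^k)d$. On the other hand, $x^*=v+\delta d$ satisfies (5), with $t_i=\nu_i$ on $S(d)$ and $t_i=\nu_i+1-2v_i$ elsewhere. Thus
$$\frac{\|p-x^*\|_1}{\Delta(x^*)}=\frac{1-(1-\delta)^k-\delta}{\delta(1-\delta)}\longrightarrow k-1\qquad(\delta\to0).\qquad\square$$

## 4. Extensions

### 4.1. Normal coefficients with any covariance matrix

The model of [5] omits specified correlations as well as independence. For normal data we can say exactly which normal marginal models give lower bounds.

**Theorem 3.** *Let $\xi\sim N(0,\Sigma)$ and $s\in\mathbb R^n_+$. Then $Z^{\rm nor}(\mu,s)\le E\,Z(\mu+\xi)$ holds for every $\mu$ if and only if*
$$\sum_{i\in S(d)}s_i\le\sqrt{d'\Sigma d}\qquad\text{for every exchange }d.\tag{12}$$
*In particular, independent normal coefficients with standard deviations $\sigma_i$ satisfy*
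$$Z^{\rm nor}(\mu,\sigma/\sqrt k)\le E\,Z(\mu+\xi)\le Z^{\rm nor}(\mu,\sigma),$$
*and for every $\mathcal X$ no smaller divisor is valid for all $\mu$ and $\sigma$.*

We use the Gaussian isoperimetric inequality [6, 21]. Let $\gamma$ be the standard normal density on $\mathbb R^n$. If a finite union of full-dimensional polyhedra has standard normal measure $y$, then the surface integral of $\gamma$ over its boundary is at least $I(y)$.

*Proof.* Assume (12). Adding $\varepsilon\,\mathrm{Id}$ to $\Sigma$ preserves (12), so by continuity we may assume $\Sigma=LL'$ with $L$ invertible. Write $\xi=Lg$ with $g$ standard normal.

Fix $x\in\operatorname{ri}P$, and consider the differentiable convex function
$$G(\nu)=E\,Z(\nu+\xi)-\nu'x.$$
It is constant in directions orthogonal to the linear span of $P-x$. On that span it is coercive, because $G(\nu)\ge Z(\nu)-\nu'x$ and $x\in\operatorname{ri}P$. It therefore has a minimizer $\nu$. Its gradient vanishes there, so $V=x(\nu+\xi)$ has mean $x$, and
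$$E\,Z(\mu+\xi)\ge\mu'x+E(\xi'V).\tag{13}$$

For $v\in\mathcal X$, let $C_v$ be the polyhedron of those $g$ for which $v$ is optimal for $\nu+Lg$. The facets of $C_v$ are the sets $C_u\cap C_v$ with $u$ adjacent to $v$, and $L'(u-v)$ is an outer normal. Let $\omega_{uv}$ be the surface integral of $\gamma$ over this facet. Since $\nabla\gamma(g)=-g\gamma(g)$, the divergence theorem gives
$$\int_{C_v}g\,\gamma(g)\,dg=\sum_{u\text{ adjacent to }v}\omega_{uv}\frac{L'(v-u)}{\|L'(v-u)\|_2}.$$
Take the inner product with $L'v$ and sum over $v$. Combining the two terms of each edge, we get
$$E(\xi'V)=\sum_{\text{edges }[u,v]}\omega_{uv}\sqrt{(u-v)'\Sigma(u-v)} .\tag{14}$$

The union of the $C_v$ with $v_i=1$ has measure $x_i$. Its boundary consists of the facets with $u_i\ne v_i$. By the isoperimetric inequality,
$$I(x_i)\le\sum_{\text{edges }[u,v]:\ u_i\ne v_i}\omega_{uv}.$$
Multiply by $s_i$ and sum over $i$. Then (12) and (14) give $\sum_is_iI(x_i)\le E(\xi'V)$. Substituting in (13) and taking the supremum over $x\in\operatorname{ri}P$ proves sufficiency.

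For necessity, fix an exchange $d$. Couple the marginals by $\eta_i=d_is_ig_0$ for $i\in S(d)$, where $g_0$ is a single standard normal variable. Applying (8) with $\tau=0$ and $M\to\infty$ gives $E(d'\eta)^+\le E(d'\xi)^+$. Both sums are centered normal, so this is (12).

For diagonal $\Sigma$, the choice $s=\sigma/\sqrt k$ satisfies (12) by Cauchy–Schwarz. Equality holds on a longest edge when the $\sigma_i$ are equal. □

### 4.2. Means and variances only

Fix $\sigma>0$. Let $Z^{\rm unc}(\mu,\sigma)$ be the supremum of $E\,Z(c)$ over uncorrelated coefficients with means $\mu$ and standard deviations $\sigma$. Define $Z^{\rm ind}(\mu,\sigma)$ in the same way for independent coefficients. The ranges are unrestricted. Clearly $Z^{\rm ind}\le Z^{\rm unc}\le Z^{\rm mv}$.

**Theorem 4.**

(a) *$Z^{\rm mv}(\mu,\sigma/\sqrt k)\le Z^{\rm unc}(\mu,\sigma)$. For every $\mathcal X$, no smaller divisor is valid for all $\mu$ and $\sigma$.*

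(b) *$Z^{\rm mv}(\mu,\sigma/\sqrt{8k})\le Z^{\rm ind}(\mu,\sigma)$. Hence the best divisor under independence lies between $\sqrt k$ and $\sqrt{8k}$.*

(c) *Let $x^*$ be the maximizer in (7). Every joint distribution with these means and variances, and with an almost surely unique optimal solution, satisfies $\|p-x^*\|_1\le5k\,\Delta(x^*)$.*

*Proof.* (a) Fix $x\in\operatorname{ri}P$ and start a martingale at $x$. At a point that is not a vertex, take an edge direction of the smallest face containing it. Move to one end of the chord of that face in this direction, with probabilities that preserve the mean. The dimension of the face decreases, so the process ends at a vertex $V$ with mean $x$.

Martingale increments are orthogonal, so the covariance matrix $C$ of $V$ is a nonnegative combination of matrices $dd'$ with $d$ an exchange. Cauchy–Schwarz gives $dd'\preceq k\operatorname{Diag}(dd')$, and hence $C\preceq k\operatorname{Diag}(C)$. Thus the variables $Y_i=(V_i-x_i)/\sqrt{x_i(1-x_i)}$ have a covariance matrix $K\preceq k\,\mathrm{Id}$.

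Let $W\sim N(0,\mathrm{Id}-K/k)$ be independent of $V$, and set $\xi=\sigma\circ(Y/\sqrt k+W)$. These deviations are uncorrelated and have the required variances. Moreover,
$$E(\xi'V)=\frac1{\sqrt k}\sum_i\sigma_i\sqrt{x_i(1-x_i)},$$
which proves the inequality.

For tightness, take all $\sigma_i=1$, and apply (8) to a longest edge with $\tau=0$. The midpoint of the edge gives $Z^{\rm mv}(\mu,\lambda\sigma)\ge\mu'v+\lambda k/2$. For uncorrelated $\xi$ we have $E(d'\xi)^+\le\sqrt k/2$ and $E(\|\xi\|_1-M)^+\le n^2/(4M)$. Letting $M\to\infty$ shows that a valid multiplier $\lambda$ is at most $1/\sqrt k$.

(b) Fix $x\in\operatorname{ri}P$. Complementing variables and negating their coefficients, we may assume $x_i\le1/2$. Put
$$q_i=\frac{x_i}k,\qquad b_i=\frac{\sigma_i}{\sqrt{q_i(1-q_i)}},\qquad \xi_i=b_i(R_i-q_i),$$
where the $R_i$ are independent Bernoulli variables with means $q_i$. Define
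$$T_q(y)=\min\{y(1-q),\,q(1-y)\}=y(1-q)-(y-q)^+ .$$

Start at $y=x$, and process the indices in order of nonincreasing $b_j$. If $y_j$ is integral, do nothing. Otherwise take $h$ from Lemma 1 and replace $y$ by
$$y+\frac{T_{q_j}(y_j)}{q_j(1-q_j)}(R_j-q_j)\,h .$$
The multiplier of $h$ lies in $[-y_j,1-y_j]$, so $y$ is a martingale in $P$. Let $\bar y$ be its final value. Since later increments have conditional mean zero, $E(\xi_j\bar y_j)=b_j\,E\,T_{q_j}(y_j)$, where $y_j$ is taken just before step $j$.

We use the potential $(2k-1)^{-1}\sum_i b_iT_{x_i}(y_i)$, summed over unprocessed $i$. At step $j$ its own term is removed, and $T_{x_j}\le kT_{q_j}$. For any other unprocessed $i$, the expected decrease of $T_{x_i}(y_i)$ is at most the mean positive part of the increment of $y_i$. This mean is $|h_i|T_{q_j}(y_j)$.

Now $b_i\le b_j$ and $\sum_{i\ne j}|h_i|\le k-1$. Hence the expected decrease of the potential is at most $b_jT_{q_j}(y_j)$. Summing over the steps gives
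$$E(\xi'\bar y)\ge\sum_i\frac{b_i\,x_i(1-x_i)}{2k-1}\ge\sum_i\frac{\sigma_i\sqrt{x_i}\,(1-x_i)}{2\sqrt k}\ge\sum_i\frac{\sigma_i\sqrt{x_i(1-x_i)}}{\sqrt{8k}} .$$
Since $Z(c)\ge c'\bar y$ and $E\,\bar y=x$, the inequality follows.

(c) As in Proposition 1, the objective in (7) has a supergradient $t$ at $x^*$ with $t'x^*=Z(t)$. Hence $x^*\in(0,1)^n$ and
$$t_i=\mu_i+\sigma_i\frac{1-2x_i^*}{2\sqrt{x_i^*(1-x_i^*)}}.$$
We may again assume $x_i^*\le1/2$. Define $R$ as in Lemma 3. Cantelli's inequality gives $E\,R_i\le4x_i^*(1-x_i^*)$.

Let $V$ be a random vertex with mean $x^*$, independent of $c$. It is almost surely optimal for $t$. Lemma 3 and the triangle inequality give $\|x(c)-V\|_1\le k\|V-R\|_1$. Finally,
$$E|V_i-R_i|=x_i^*+(1-2x_i^*)E\,R_i\le5x_i^*(1-x_i^*),$$
where the last step reduces to $8x_i^*\le7$. Since $p-x^*=E(x(c)-V)$, the result follows. □

Part (c) needs no independence, and its bound is read off the solution of (7). It is informative when $k$ is small and the predicted persistencies are nearly integral.

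### 4.3. The logit model

The logit model selects $x\in\mathcal X$ with probability proportional to $e^{\mu'x}$. Let $H(y)=-y\log y-(1-y)\log(1-y)$.

**Theorem 5.** *For every $\mu$,*
$$\max_{x\in P}\Big\{\mu'x+\frac1k\sum_iH(x_i)\Big\}\le\log\sum_{x\in\mathcal X}e^{\mu'x}\le\max_{x\in P}\Big\{\mu'x+\sum_iH(x_i)\Big\}.$$

*Proof.* The middle term is the maximum, over random $V\in\mathcal X$, of $\mu'E\,V$ plus the entropy of $V$. Subadditivity of entropy gives the upper bound.

For the lower bound, run Algorithm R$(x)$ with any deterministic rule for choosing $j$. The output determines the successive bits $B=V_j$, and conversely. So its entropy is $E\sum_{\text{steps}}H(y_j)$.

In one step, the expected decrease of $H(y_i)$ is the mutual information between $B$ and a bit $Y$ with $\Pr(Y=1\mid B)=y_i+(B-y_j)h_i$. Such a bit can be generated by returning $B$ (or $1-B$, if $h_i<0$) with probability $|h_i|$, and an independent bit otherwise. The mutual information is thus at most $|h_i|H(y_j)$. Since $\|h\|_1\le k$, the entropy of $V$ is at least $\frac1k\sum_iH(x_i)$. □

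For matroid bases and $\mu=0$, this is the square-root approximation to the number of bases due to Anari, Oveis Gharan and Vinzant [4], whose proof uses log-concave polynomials. They ask for other structures on which their convex program is accurate. Theorem 5 gives the analogous guarantee whenever $k$ is bounded.

## 5. Application in Project Management

Let $\mathcal X$ be the set of paths from start to finish in a directed acyclic graph in which every arc lies on such a path. The smallest face of $P$ containing two paths consists of the unit flows on their union. It is an edge exactly when the paths differ by a single detour. The supports of the exchanges are therefore the pairs of internally disjoint directed paths with common ends.

A heaviest such pair can be found by one minimum cost flow computation for each pair of nodes. Hence $k$ can be computed, and condition (i) of Theorem 1 checked, in polynomial time.

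*Example 1. Two-sided bounds for a small project*

In the project of Table 1, activities 1 and 2 form one path. The other paths consist of activity 3 in series with one of five parallel activities. Activity 1 has mean $10.2$, the others have mean $10$, and all standard deviations are $2$. Here $k=4$.

Let $y$ be the flow on activities 1 and 2. If $s_4=\dots=s_8$, then by symmetry (6) reduces to
$$\max_{0\le y\le1}\Big\{20+0.2y+(s_1+s_2+s_3)\,I(y)+5s_4\,I\Big(\frac{1-y}5\Big)\Big\}.$$
Taking all $s_i=2$ gives the upper bound $24.41$. Condition (12) reads $s_4\le\sqrt2$ and $s_1+s_2+s_3+s_4\le4$. Taking equality in both gives the lower bound $22.53$, attained at $y\approx0.303$. The bounds on the expected duration are guaranteed. The closeness of $0.303$ to the simulated $0.285$ is only an observation.

*Example 2. Failure of the predicted persistencies*

Join start to finish by one direct arc and by $N\ge2$ disjoint paths of two arcs each. Let the direct arc have a duration uniform on $[5,6]$. Let each other duration be uniform on $[3,4]$ with probability $1/N$, and uniform on $[0,1]$ otherwise.

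Take the threshold $6$ on the direct arc and $3$ elsewhere. Then (5) shows that the marginal model gives the direct arc persistency $0$. Under independence, this arc is critical unless both arcs of some other path are long. Its true persistency is thus at least $1-1/N$, although $k=4$.

Normal durations do not prevent such failures. Take $N$ disjoint paths of $L$ arcs each, with independent normal durations of unit variance. Let one path have a mean length $L^{3/4}$ above the common mean length of the others. As $L\to\infty$ with $N$ fixed, its true persistency tends to $1$. Up to a constant, the objective in (7) divided by $L$ tends uniformly to $\sum_j\sqrt{y_j(1-y_j)}$, where the $y_j$ are the path flows. The predicted persistency therefore tends to $1/N$.

## 6. Application in the Minimum Spanning Tree Problem

After negating the costs, the minimum spanning tree problem has the form (1). More generally, let $\mathcal X$ be the set of bases of a matroid with rank function $\rho$ and rank $r$. Adjacent bases differ by one swap, and every face of $P$ is again the base polytope of a matroid [10]. Thus $k=2$, and the divisors in Theorems 1 and 3 are $2$ and $\sqrt2$ for every graph.

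**Theorem 6.** *For matroid bases with independent, integrable coefficients having continuous distributions, the maximizer $x^*$ in (4) satisfies*
$$\|p-x^*\|_1\le\min\{\Delta(x^*),\ 2r/e\}.$$
*In particular, $\sum_i\min\{p_i,x_i^*\}\ge(1-1/e)\,r$. Both constants are best possible, already for spanning trees.*

We need the following fact. Its proof is the Poisson clock argument of [7].

**Lemma 4.** *Let $y$ lie in the base polytope of a matroid of rank $r$, and let $\ell>0$. If a random set $A$ contains each $i$ independently with probability at least $1-e^{-\ell y_i}$, then $E(r-\rho(A))\le re^{-\ell}$.*

*Proof.* Let element $i$ arrive at rate $y_i$, and let $A_\tau$ be the set that has arrived by time $\tau$. The elements outside the span of $A_\tau$ have total rate at least $r-\rho(A_\tau)$. Hence $f(\tau)=E(r-\rho(A_\tau))$ satisfies $f'\le-f$. Finally, $A$ can be coupled to contain $A_\ell$. □

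*Proof of Theorem 6.* The bound $\Delta(x^*)$ and its sharpness follow from Theorem 2. In (11), $\mathcal X_t$ is the set of bases of a matroid whose base polytope contains $x^*$. Let $\rho_t$ be its rank function. Identifying $R$ with its support, we have
$$\min_{v\in\mathcal X_t}\|v-R\|_1=|R|+r-2\rho_t(R).$$
Since $E|R|=r$, Lemma 4 with $\ell=1$ bounds the expectation by $2r/e$. The overlap bound follows because $p$ and $x^*$ both sum to $r$.

For sharpness, take $N+1$ parallel arcs. Let the last have a coefficient uniform on $[1,2]$. Let each other coefficient be uniform on $[2,3]$ with probability $1/N$, and uniform on $[0,1]$ otherwise. The common threshold $2$ gives $x^*=(1/N,\dots,1/N,0)$. The true persistency of the last arc is $(1-1/N)^N\to1/e$. Joining $r$ copies in series gives any rank. □

The re-optimization method of [5] discards arcs of low predicted persistency. With model (4), Theorem 6 shows that a discarded set $D$ contains at most $\sum_{i\in D}x_i^*+r/e$ arcs of the optimal tree on average. The example shows that the term $r/e$ is needed.

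This term can be made small by multiplying the rank constraints by a factor $\ell\ge1$. Oversampling of this kind is used to cover optimal trees and bases of random subsets in [11, 12].

**Algorithm S$(\ell)$:**

1. Give all elements a common threshold $t_i=\tau$, and set $x_i=\Pr(c_i>t_i)$.
2. Decrease $\tau$ from $+\infty$. Whenever a set $S$ becomes *tight*, meaning $\sum_{i\in S}x_i=\ell\rho(S)$, freeze the thresholds of its elements.
3. Give the elements that are never frozen $t_i=-\infty$ and $x_i=1$.

**Theorem 7.** *Under the assumptions of Theorem 6, the output of Algorithm S$(\ell)$ satisfies $\sum_ix_i\le\ell r$. The expected number of elements of the optimal basis with $c_i\le t_i$ is at most $re^{-\ell}$. Consequently,*
$$\sum_i(p_i-x_i)^+\le re^{-\ell}.$$

*Proof.* The constraints $\sum_{i\in S}x_i\le\ell\rho(S)$ hold throughout. By submodularity, a union of tight sets is tight. The frozen elements therefore form a chain of tight sets $\emptyset=S_0\subset S_1\subset\dots\subset S_m$, with decreasing thresholds on the successive differences. On $S_j\setminus S_{j-1}$, the vector $x/\ell$ lies in the base polytope of the minor obtained by restricting to $S_j$ and contracting $S_{j-1}$.

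Let $R=\{i:c_i>t_i\}$. Choose a basis of each minor with as many elements of $R$ as possible. Complete their union to a basis $v$ with unfrozen elements, all of which lie in $R$. By Lemma 4, $E|v\setminus R|\le re^{-\ell}$.

For a given $c$, replace the infinite thresholds by a common number below all coefficients and all other thresholds. Then $v$ is optimal for $t$, by the greedy algorithm. Lemma 3 gives $\|x(c)-R\|_1\le\|v-R\|_1$. Since both bases have $r$ elements, $|x(c)\setminus R|\le|v\setminus R|$. The last assertion follows from $p_i\le x_i+\Pr(i\in x(c)\setminus R)$. □

For $\varepsilon\le1/e$, take $\ell=\log(r/\varepsilon)$. Discarding a set $D$ then changes the optimal tree with probability at most $\varepsilon+\sum_{i\in D}x_i$.

## 7. Conclusions

In the worst case over the data, the accuracy of a marginal model is determined by the edges of the feasible polytope. For the expected optimal value, the exact loss in the scale of the deviations is $k$ for general independent coefficients and $\sqrt k$ for independent normal ones. The agreement of persistencies observed in [5] has a sharp counterpart for spanning trees with known continuous marginals, and it can fail for projects.

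Two constants remain undetermined. For $k\ge3$, the best constant in (10) lies between $k-1$ and $2(k-1)^2/k$. The best divisor in Theorem 4(b) lies between $\sqrt k$ and $\sqrt{8k}$.
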